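# Instance-Optimal Finite Particle Estimates in Streaming Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling represents a posterior by weighted particles, and its consistency requires their number to grow without bound. Koppel, Bedi, Sadler and Elvira compress the particles online. With $M$ particles retained out of $N$ samples in $\mathbb R^p$, their bias bound is $O(NM^{-1/(2p)}+1/N)$. We give a one-pass scheme that keeps at most $M$ positively weighted particles and has bias $O(1/N)$ at fixed $M$. For test functions of any Hölder smoothness $s>0$, compression adds a root mean square error $O(Q_m/\sqrt m)$. Here $m$ is proportional to $M$, and $Q_m$ is the $m$-point quantization error of order $s$ of the uncompressed estimate. We prove a matching lower bound for every individual measure. Thus, on every stream and at every time, the scheme matches the best unbiased offline compression, up to factors in memory and error that depend only on $p$ and $s$. On a bounded domain, accuracy $\delta$ needs $O(\delta^{-2p/(p+2s)})$ particles instead of order $\delta^{-4p}$, and this exponent is optimal.

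## I. Introduction

Bayesian inference calls for expectations under a posterior distribution that is usually known only up to normalization. Importance sampling (IS) estimates them by drawing particles from a proposal and weighting each by a density ratio. The error vanishes as the number $N$ of particles grows [2]. However, when the test function is not known in advance, the particles must be stored, and memory grows with $N$.

Koppel, Bedi, Sadler and Elvira [1] address this by embedding the particle measure in a reproducing kernel Hilbert space (RKHS) and pruning it after each sample. Their Theorem 1 covers two regimes. A geometrically decreasing compression budget leaves a constant term in the bias bound and gives no fixed memory bound. A constant budget, with memory $M$, gives bias $O(NM^{-1/(2p)}+1/N)$. Accuracy $\delta$ is then guaranteed only with memory of order $\delta^{-4p}$, and only for a bounded range of $N$.

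Our goal is to find how accurate a fixed number of particles can be, and to reach that accuracy in a stream. The answer depends on the posterior, which may be concentrated, multimodal or nearly low-dimensional. A streaming method must discard particles before it has seen this structure.

**Contributions.** We propose *harmonic compressed importance sampling* (HCIS) and prove the following.

1. At fixed memory, its bias is at most $4\rho/N$ for every test function bounded by one, where $\rho$ is the normalized second moment of the weights. Neither the domain nor the weights need be bounded.
2. For every smoothness $s>0$ and every stream, the compression error is $O(Q_m/\sqrt m)$ in root mean square, with an accompanying tail bound. No factor depends on $N$, and there are no logarithms (Theorem 1).
3. For every measure, no unbiased compression does better, up to constant factors in memory and error. This includes offline methods with signed weights and freely placed particles. For the error taken uniformly over the smoothness class, the same holds against biased methods (Theorem 2 and Corollary 1).

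**Additional Context.** Unbiased streaming compression is classical. Weighted reservoir sampling [3] already preserves the $O(1/N)$ bias, but it has the Monte Carlo error $M^{-1/2}$. The substance of our result therefore lies in items 2 and 3.

Geometric resampling improves on that error. Hilbert-curve resampling [4] has variance $O(M^{-1-2s/p})$ on the unit cube for $s\le1$ [5, Theorem 3 and Remark 2]. Wasserstein resampling [6] has a variance of the same form for Lipschitz functions, together with a bias term. These methods, like compressed Monte Carlo [7], act on a stored batch. Kernel thinning [8], discrepancy-based sketches [9] and positive quadrature [10], [11] give bounds in terms of a function class or a kernel spectrum. We know of no earlier streaming method that matches the best unbiased compression of each individual input.

The worst-case order $M^{-1/2-s/p}$ for randomized integration on a cube is due to Bakhvalov [12]; see also Haber [13]. Dereich, Müller-Gronbach and Ritter [14] relate randomized integration of Lipschitz functions to quantization. Their upper bound uses the quadratic quantization error, and their lower bound uses differences of quantization errors. For $s=1$, our uniform error criterion is that of streaming $k$-median summaries, for which see [15], [16]. Those works do not concern unbiased integration or higher smoothness.

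Two ingredients of HCIS are borrowed. Moving weight among nearby points while preserving moments is the local cube method [17], [18], and is related to recombination [19]. Choosing an action with probability inversely proportional to its cost is the Harmonic rule of Raghavan and Snir [20]. What is new is their combination with a spanning-tree grouping, and the potential function that controls the total cost.

## II. Elements of Streaming Importance Sampling

Let $q$ be the posterior on $\mathbb R^p$, with unnormalized density $\tilde q$, and let $\pi$ be a proposal that dominates it. Write $\mu(\phi)=\int\phi\,d\mu$. We wish to estimate $I(\phi)=q(\phi)$. The samples $x_1,x_2,\dots$ arrive one at a time with weights $g_n=g(x_n)$, where $g=\tilde q/\pi$. The self-normalized estimate is
$$
\mu_N=\frac{\sum_{n\le N}g_n\delta_{x_n}}{\sum_{n\le N}g_n},\qquad I_N(\phi)=\mu_N(\phi).
$$
Its compressed version is $\hat\mu_N$, and $\hat I_N(\phi)=\hat\mu_N(\phi)$. Samples of weight zero are skipped. Until a positive weight appears, both measures are the same fixed point mass.

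Fix $s>0$ and let $k=\lceil s\rceil-1$. For $\phi\in C^k(\mathbb R^p)$ define
$$
|\phi|_s=\sup_{x\ne y}\frac{\|\nabla^k\phi(x)-\nabla^k\phi(y)\|}{|x-y|^{s-k}},
$$
using the operator norm on $k$-linear forms. This seminorm vanishes exactly on polynomials of degree at most $k$. If $P_z\phi$ is the Taylor polynomial of degree $k$ at $z$, then
$$
|\phi(x)-P_z\phi(x)|\le|\phi|_s\,|x-z|^s. \tag{1}
$$

We judge a possibly random approximation $\nu$ of $\mu$ by two errors:
$$
\sigma(\nu,\mu)=\sup_{|\phi|_s\le1}\big(\mathbb E[(\nu(\phi)-\mu(\phi))^2]\big)^{1/2},
\qquad
\zeta(\nu,\mu)=\sup_{|\phi|_s\le1}|\nu(\phi)-\mu(\phi)|.
$$
The first is the error for a test function chosen independently of $\nu$. The second is the Zolotarev distance, which is the 1-Wasserstein distance when $s=1$. Both will be governed by the quantization error [21]
$$
Q_m(\mu)=\inf_{1\le|Z|\le m}\int d(x,Z)^s\,d\mu(x),
$$
where $d(x,Z)$ is the distance from $x$ to the finite set $Z\subset\mathbb R^p$.

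## III. Compressing the Particle Set

Given an integer $m$, set
$$
K=\binom{p+k}{k}+1,\qquad M=12Km.
$$
The dictionary holds particles $x_i$ with weights $w_i>0$. Whenever it holds $M+1$ of them, we perform the following *round*. Unspecified choices are made by any fixed measurable rule.

### A. Spanning Tree Groups

Compute a Euclidean minimum spanning tree of the particles and root it. Take a deepest vertex $v$ with at least $K$ proper descendants. Each branch at $v$, meaning a child together with its descendants, has at most $K$ vertices. Delete branches at $v$ until at least $K$ vertices have been deleted. At most $2K-1$ are then deleted, and we call any $K$ of them a *group*.

The tree has $12Km$ edges, so this can be done $6m$ times. The resulting $6m$ groups are disjoint. Each lies in a subtree with fewer than $2K$ edges, and these subtrees are edge-disjoint.

### B. Moment-Preserving Moves

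Polynomials of degree at most $k$ form a space of dimension $K-1$. Hence each group $G$ has a nonzero vector $u\in\mathbb R^G$ with $\sum_{i\in G}u_iP(x_i)=0$ for every such polynomial $P$. Scale it so that $\max_{i\in G}|u_i|/w_i=1$.

Both $w+u$ and $w-u$ are nonnegative and have the same total weight as $w$. At least one of them has a zero entry. Define the *cost* of the group as
$$
c_G=\min_{j\in G}\sum_{i\in G}|u_i|\,|x_i-x_j|^s .
$$
By (1),
$$
\Big|\sum_{i\in G}u_i\phi(x_i)\Big|\le|\phi|_s\,c_G. \tag{2}
$$

### C. Dictionary Update

Call the $4m$ cheapest groups *eligible*. Select an eligible group with probability $\omega_G\propto c_G^{-2}$. If some group has zero cost, select an eligible group of zero cost instead. In both cases,
$$
\omega_Gc_G^2\ \text{ has the same value for all eligible } G. \tag{3}
$$
Then replace $w$ by $w+\varepsilon u$ on the selected group, where $\varepsilon$ is a fresh uniform sign.

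> **Algorithm 1: HCIS.** Input: smoothness $s$ and integer $m$. For $n=1,2,\dots$:
>
> 1. Append $x_n$ to the dictionary with weight $g_n$.
> 2. While the dictionary has $M+1$ particles, perform a round and delete all particles of weight zero.
> 3. Report $\hat\mu_n=\sum_iw_i\delta_{x_i}/\sum_iw_i$.

A round deletes a particle with probability at least $1/2$, so each sample causes at most two rounds in expectation. For fixed $p$ and $s$, a round takes $O(M^2)$ real arithmetic operations.

## IV. Balancing Variance and Memory

We first bound the total cost of all rounds. From this we derive the error of HCIS, and then show that the error cannot be improved.

### A. Assumptions and Technical Conditions

**Assumption 1.** The memory parameter satisfies $m\ge4K$.

**Assumption 2.** The samples are independent draws from $\pi$, and $\rho:=\pi(g^2)/\pi(g)^2<\infty$.

Assumption 2 is used only to compare $\mu_N$ with $q$. The compression bounds hold for any fixed sequence of weighted points. We write $\mathbb E_a$ and $\mathbb P_a$ for expectation and probability over the algorithm's randomness with the stream fixed. The letter $C$ denotes constants that depend only on $p$ and $s$. Put
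$$
\Lambda=\sqrt K\,(4K)^s,\qquad \Delta_m(\mu)=\Lambda\,\frac{Q_m(\mu)}{\sqrt m}.
$$
For $s\le1$ we have $K=2$, so $M=24m$ and $\Lambda\le8\sqrt2$ in every dimension.

### B. The Total Cost of Compression

The first lemma says that the groups fit every set of $m$ centers, although the algorithm computes no centers.

**Lemma 1.** *Let $1\le|Z|\le m$, $d_i=d(x_i,Z)$ and $r_i=d_i^s$. In any round, all but at most $m-1$ groups satisfy*
$$
c_G^2\le\Lambda^2\sum_{i\in G}u_i^2r_i^2. \tag{4}
$$

*Proof.* Call a pair $i,j$ *long* if $|x_i-x_j|>4K\max(d_i,d_j)$. If $G$ has no long pair, choose $j\in G$ with smallest $d_j$. Then $c_G\le(4K)^s\sum_{i\in G}|u_i|r_i$, and Cauchy–Schwarz gives (4).

Suppose that $m$ groups contain a long pair, and choose one pair from each. The tree path joining a chosen pair $i,j$ has fewer than $2K$ edges. Its longest edge therefore has length greater than $2\max(d_i,d_j)$. The paths of different chosen pairs are edge-disjoint.

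Let $z(i)$ be a point of $Z$ nearest to $x_i$. Join $z(i)$ to $z(j)$ for each chosen pair. This multigraph has $m$ edges and at most $m$ vertices, so it contains a cycle, possibly of length one or two. Thus there are distinct chosen pairs $(i_1,j_1),\dots,(i_l,j_l)$ with $z(j_h)=z(i_{h+1})$, indices taken modulo $l$.

Let $e$ be the longest tree edge on their paths, and relabel so that it lies on the first path. Removing $e$ splits the tree into two sides. Since the tree is minimal, particles on different sides are at distance at least $|e|$. But
$$
|x_{j_h}-x_{i_{h+1}}|\le d_{j_h}+d_{i_{h+1}}<|e|,
$$
so $j_h$ and $i_{h+1}$ lie on the same side for every $h$. For $h\ge2$, so do $i_h$ and $j_h$, because their path avoids $e$. Following the cycle puts $j_1$ and $i_1$ on the same side, a contradiction. ∎

Fix a stream of length $N$. Divide all weights, and hence all moves and costs, by $\sum_{n\le N}g_n$. This does not change the selection probabilities. Let $c_t$ be the cost of the group selected in round $t$, and let $S=\sum_tc_t^2$, summed over all rounds up to sample $N$.

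**Lemma 2.** *Under Assumption 1,*
$$
\mathbb E_aS\le26\,\Delta_m(\mu_N)^2,\qquad
\mathbb P_a\big(S>1750\,\Delta_m(\mu_N)^2\big)\le e^{-m/(2K)}.
$$

*Proof.* Regard the weights as a vector $w\in[0,1]^N$. A deleted particle has weight zero, and a particle that has not yet arrived has its weight in $\mu_N$. Arrivals then leave $w$ unchanged. The vector starts at $\mu_N$ and ends at $\hat\mu_N$, after at most $2N$ rounds in expectation. We freeze all processes after the last round.

Fix $Z$ with $1\le|Z|\le m$, and put $r_i=d(x_i,Z)^s$ and $R=\mu_N(d(\cdot,Z)^s)$. Take any $b>R/m$ and define the potential
$$
\Psi=\prod_{i=1}^N\Big(1+\frac{w_ir_i}{b}\Big).
$$
Always $\Psi\ge1$, and initially $\Psi\le e^{R/b}\le e^m$.

*Step 1: the effect of one move.* For a group $G$ put
$$
\xi_i=\frac{u_ir_i}{b+w_ir_i}\in(-1,1),\qquad \eta_G=\sum_{i\in G}\xi_i^2\le K.
$$
A move on $G$ changes $\Psi$ to $\Psi_+=\Psi\prod_{i\in G}(1+\varepsilon\xi_i)$. Let $0<\theta\le1/(2K)$. Apply the arithmetic–geometric mean inequality with weight $2\theta$ on each $\sqrt{1+\varepsilon\xi_i}$ and the remaining weight on $1$:
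$$
\prod_{i\in G}(1+\varepsilon\xi_i)^\theta\le1+2\theta\sum_{i\in G}\big(\sqrt{1+\varepsilon\xi_i}-1\big).
$$
Since $\tfrac12(\sqrt{1+\xi}+\sqrt{1-\xi})\le1-\xi^2/8$, averaging over the sign gives
$$
\mathbb E_\varepsilon\Psi_+^\theta\le\Psi^\theta\,(1-\theta\eta_G/4). \tag{5}
$$

*Step 2: comparison with the cost.* Mark $m$ indices with the largest values of $w_ir_i$. Every unmarked index satisfies $(1+w_ir_i/b)^m\le\Psi$. Call a group *good* if it satisfies (4) and has no marked index. For a good group,
$$
c_G^2\le\Lambda^2\sum_{i\in G}\xi_i^2(b+w_ir_i)^2\le\Lambda^2b^2\Psi^{2/m}\eta_G. \tag{6}
$$
By Lemma 1 and disjointness, at most $2m-1$ groups are not good. So at least half of the eligible groups are good. Write $\bar\eta=\sum_G\omega_G\eta_G$. From (3) and (6),
$$
\sum_G\omega_Gc_G^2\le2\sum_{G\text{ good}}\omega_Gc_G^2\le2\Lambda^2b^2\Psi^{2/m}\,\bar\eta. \tag{7}
$$
Also, at least one of the $2m$ ineligible groups is good. Every eligible group is at most as costly as that one, so
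$$
c_G^2\le K\Lambda^2b^2\Psi^{2/m}\quad\text{for all eligible }G. \tag{8}
$$

*Step 3: the mean.* Take $\theta=2/m$, which Assumption 1 permits. By (5) and (7), the conditional expected decrease of $\Psi^{2/m}$ in a round is at least
$$
\frac{\Psi^{2/m}\bar\eta}{2m}\ge\frac{\sum_G\omega_Gc_G^2}{4\Lambda^2mb^2}.
$$
The process $\Psi^{2/m}$ starts at most at $e^2$ and never falls below $1$. Summing over rounds and using monotone convergence,
$$
\mathbb E_aS\le4(e^2-1)\Lambda^2mb^2\le26\Lambda^2mb^2.
$$

*Step 4: the tail.* Take $\theta=1/(2K)$ and $\lambda=(32e^4K\Lambda^2b^2)^{-1}$. Let $S_t=\sum_{t'\le t}c_{t'}^2$ and $Y_t=\Psi_t^\theta e^{\lambda S_t}$. Then $Y_0\le e^{\theta m}$.

Suppose $Y_t\le e^{2\theta m}$. Then $\Psi_t^{2/m}\le e^4$, so (8) gives $\lambda c_G^2\le1/32$ and hence $e^{\lambda c_G^2}\le1+2\lambda c_G^2$ for eligible $G$. By (5) and (7),
$$
\frac{\mathbb E_a[Y_{t+1}\mid\text{past}]}{Y_t}
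\le1-\frac{\bar\eta}{8K}+2\lambda\sum_G\omega_Gc_G^2
\le1-\frac{\bar\eta}{8K}+4e^4\lambda\Lambda^2b^2\bar\eta=1.
$$
Thus $Y$, stopped when it first exceeds $e^{2\theta m}$, is a nonnegative supermartingale. It exceeds that level with probability at most $e^{-\theta m}$. If it never does, then $\lambda S\le2\theta m$, that is,
$$
S\le32e^4\Lambda^2mb^2\le1750\,\Lambda^2mb^2.
$$

The algorithm depends on neither $Z$ nor $b$. We may therefore let $mb^2$ decrease to $Q_m(\mu_N)^2/m$ in Steps 3 and 4. ∎

### C. Main Results

**Theorem 1.** *Under Assumption 1, for every stream and every $N$, the output $\hat\mu_N$ is a probability measure with at most $M=12Km$ atoms, and $\mathbb E_a\hat\mu_N=\mu_N$. Moreover:*

*(i) For every $\phi$ with $|\phi|_s<\infty$ and every $\tau>0$,*
$$
\mathbb E_a\big[(\hat I_N(\phi)-I_N(\phi))^2\big]\le26\,|\phi|_s^2\,\Delta_m(\mu_N)^2,
$$
$$
\mathbb P_a\big(|\hat I_N(\phi)-I_N(\phi)|>42\,\tau\,|\phi|_s\,\Delta_m(\mu_N)\big)\le2e^{-\tau^2/2}+e^{-m/(2K)}.
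$$

*(ii) The uniform error satisfies $\mathbb E_a\,\zeta(\hat\mu_N,\mu_N)\le C\,Q_m(\mu_N)$.*

*(iii) If Assumption 2 also holds, then*
$$
\sup_{|\phi|\le1}\big|\mathbb E[\hat I_N(\phi)]-I(\phi)\big|\le\frac{4\rho}{N},
$$
*and every $\phi$ with $|\phi|\le1$ and $|\phi|_s<\infty$ satisfies*
$$
\mathbb E\big|\hat I_N(\phi)-I(\phi)\big|\le4\sqrt{\rho/N}+11\,|\phi|_s\,\Delta_m(q).
$$

*Proof.* Let $U_t=\sum_{i\in G}u_i\delta_{x_i}$ be the move selected in round $t$, and let $\varepsilon_t$ be its sign. Then
$$
D:=\hat\mu_N-\mu_N=\sum_t\varepsilon_tU_t,\qquad |U_t(\phi)|\le|\phi|_sc_t, \tag{9}
$$
by (2). The weight vector is a bounded martingale, so $\mathbb E_a\hat\mu_N=\mu_N$.

**Part (i).** Martingale increments are orthogonal, so $\mathbb E_aD(\phi)^2\le|\phi|_s^2\,\mathbb E_aS$. Lemma 2 gives the first bound.

For the second, normalize $|\phi|_s=1$. Since $\cosh y\le e^{y^2/2}$, the process $\exp\big(\gamma\sum_{t'\le t}\varepsilon_{t'}U_{t'}(\phi)-\gamma^2S_t/2\big)$ is a nonnegative supermartingale for every real $\gamma$. For $V>0$, the choices $\gamma=\pm\tau/\sqrt V$ give
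$$
\mathbb P_a\big(|D(\phi)|>\tau\sqrt V,\ S\le V\big)\le2e^{-\tau^2/2}.
$$
This is trivially true for $V=0$ as well. Take $V=1750\,\Delta_m(\mu_N)^2$, apply Lemma 2, and note that $1750<42^2$.

**Part (ii).** We use two classical facts.

*Whitney's extension theorem* [22, Ch. VI, Theorem 4]. For each finite nonempty $Z$ there is a linear map $T$ with the following properties. The function $T\phi$ depends only on the derivatives of $\phi$ of orders $0,\dots,k$ on $Z$. It has those same derivatives on $Z$, and $|T\phi|_s\le C|\phi|_s$. (The cited statement uses the norm that also bounds the derivatives themselves. To obtain this form, dilate so that $\operatorname{diam}Z\le1$, subtract the Taylor polynomial at one point of $Z$, extend, and add the polynomial back.)

*John's theorem* [23]. Every $l$-dimensional normed space has a basis $f_1,\dots,f_l$ such that its unit ball contains $\{\sum_j a_jf_j:|a|\le1\}$ and is contained in $\{\sum_j a_jf_j:|a|\le\sqrt l\}$.

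Fix $Z$ with $1\le|Z|\le m$. Apply John's theorem to the range of $T$, taken modulo polynomials of degree at most $k$ and normed by $|\cdot|_s$. Its dimension is $l\le Km$. The functionals $U_t$ and $D$ vanish on those polynomials, so they act on this space.

The first inclusion and (9) give $\sum_jU_t(f_j)^2\le c_t^2$. The second inclusion, orthogonality and Lemma 2 then give
$$
\mathbb E_a\sup_{|\phi|_s\le1}D(T\phi)^2\le Cl\sum_j\mathbb E_aD(f_j)^2\le Cl\,\mathbb E_aS\le C\,Q_m(\mu_N)^2 .
$$
The Taylor polynomials of $\phi-T\phi$ vanish on $Z$. So (1) gives $|\phi-T\phi|\le C\,d(\cdot,Z)^s$ whenever $|\phi|_s\le1$. By positivity and unbiasedness,
$$
\mathbb E_a\sup_{|\phi|_s\le1}|D(\phi-T\phi)|\le C\,\mathbb E_a(\hat\mu_N+\mu_N)(d(\cdot,Z)^s)=2C\,\mu_N(d(\cdot,Z)^s).
$$
Combine the two bounds and take the infimum over $Z$.

**Part (iii).** Unbiasedness gives $\mathbb E\hat I_N(\phi)=\mathbb EI_N(\phi)$, so the bias bound follows from Lemma 3 in Appendix A. That lemma also gives $\mathbb E|I_N(\phi)-I(\phi)|\le2\sqrt{\rho/N}$.

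It remains to bound $\mathbb E|D(\phi)|$. Let $\bar g=g/\pi(g)$ and $H=N^{-1}\sum_n\bar g(x_n)$. Then
$$
\mathbb P(H<1/2)\le2\,\mathbb E|H-1|\le2\sqrt{\rho/N}.
$$
On this event use $\mathbb E_a|D(\phi)|\le1$, which holds because $|\hat I_N(\phi)|\le1$ bounds the variance by one.

On the event $H\ge1/2$, every fixed $Z$ with $1\le|Z|\le m$ satisfies
$$
Q_m(\mu_N)\le\frac2N\sum_n\bar g(x_n)\,d(x_n,Z)^s.
$$
The right side has mean $2q(d(\cdot,Z)^s)$. By part (i), this event contributes at most $2\sqrt{26}\,|\phi|_s\Delta_m(q)$, and $2\sqrt{26}<11$. ∎

Unlike the bound of [1], these guarantees do not deteriorate as sampling continues. They also control the maximum mean discrepancy (MMD) used there. Suppose an RKHS satisfies $|f|_s\le L\|f\|_{\mathcal H}$, as the Gaussian RKHS does for every $s$ with a suitable $L$. Then the embedding of $U_t$ has norm at most $Lc_t$, and orthogonality gives
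$$
\mathbb E_a\,\mathrm{MMD}(\hat\mu_N,\mu_N)^2\le26L^2\Delta_m(\mu_N)^2.
$$

The next theorem, proved in Appendix B, shows that the quantization error is the correct measure of difficulty. An *$n$-particle approximation* is a random finitely supported signed measure $\nu$ whose expected number of atoms is at most $n$. It is *unbiased* for $\mu$ if $\mathbb E\nu(\psi)=\mu(\psi)$ for all smooth compactly supported $\psi$. It may depend on $\mu$ in any way.

**Theorem 2.** *Let $\mu$ be any probability measure on $\mathbb R^p$ with finite $s$-th moment, and let $n,l\ge1$ be integers.*

*(i) Every unbiased $n$-particle approximation satisfies $\sigma(\nu,\mu)\ge Q_{2n}(\mu)/(C\sqrt n)$.*

*(ii) Every signed measure with at most $n$ atoms satisfies $\zeta(\nu,\mu)\ge Q_n(\mu)/C$.*

*(iii) Every $n$-particle approximation, biased or not, satisfies $Q_{2n}(\mu)\le C\big(\sqrt l\,\sigma(\nu,\mu)+Q_l(\mu)\big)$.*

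**Corollary 1 (instance optimality).** *Let $n\ge2K$, and run HCIS with $m=2n$, so that it keeps at most $24Kn$ particles. For every stream and every $N$,*
$$
\sigma(\hat\mu_N,\mu_N)\le C\inf_\nu\sigma(\nu,\mu_N),\qquad
\mathbb E_a\,\zeta(\hat\mu_N,\mu_N)\le C\inf_{\nu'}\zeta(\nu',\mu_N).
$$
*Here $\nu$ ranges over all unbiased $n$-particle approximations of $\mu_N$, and $\nu'$ over all signed measures with at most $n$ atoms.*

*Proof.* Combine Theorem 1(i) with Theorem 2(i), and Theorem 1(ii) with Theorem 2(ii), using $Q_{2n}\le Q_n$. ∎

## V. Examples

Throughout this section both assumptions hold, $|\phi|\le1$ and $|\phi|_s\le1$.

### A. Bounded Domains

Let $q$ be supported on $[0,1]^p$. A regular grid gives $Q_m(\mu)\le p^{s/2}m^{-s/p}$ for every probability measure $\mu$ on the cube. The compression error has conditional mean zero, so Theorem 1(i) and Lemma 3 give
$$
\mathbb E\big[(\hat I_N(\phi)-I(\phi))^2\big]\le\frac{4\rho}{N}+26\,\Lambda^2p^s\,m^{-1-2s/p}. \tag{10}
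$$
Hence $M=O(\delta^{-2p/(p+2s)})$ particles give root mean square error $\delta$ for every $N\ge8\rho/\delta^2$. For $p=1$ and a bounded second derivative, this is $O(\delta^{-2/5})$. The bound of [1] needs order $\delta^{-4}$ particles to control the bias alone.

The exponent is optimal for every target with a bounded density on the cube. For such a target, $l$ balls whose radius is a small multiple of $l^{-1/p}$ contain at most half the mass, so $Q_l(q)\asymp l^{-s/p}$. Take $l$ to be a large multiple of $n$ in Theorem 2(iii). Then every $n$-particle approximation has error at least of order $n^{-1/2-s/p}$. The remark ending Appendix B shows that bounded test functions suffice for this.

### B. Concentrated and Low-Dimensional Posteriors

Suppose the support of $q$ is covered by $m$ balls of radius $h$. Then $Q_m(\mu_N)\le h^s$ almost surely, and the last term of (10) becomes $26\Lambda^2h^{2s}/m$.

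For example, if the support lies within distance $\epsilon$ of a compact $p'$-dimensional submanifold, the compression error is $O\big(m^{-1/2}(m^{-1/p'}+\epsilon)^s\big)$. The algorithm is not told the manifold, its dimension or $\epsilon$.

## VI. Conclusions

A fixed dictionary suffices to keep the $O(1/N)$ bias of importance sampling. For Hölder test functions, the unavoidable error of unbiased compression is the quantization error divided by the square root of the memory, and one pass attains it on every stream. Optimality holds up to factors in memory and error that depend on $p$ and $s$, which we have not optimized. The algorithm is tuned to one smoothness $s$, and we have not evaluated it numerically.

## Appendix A: Consistency of the Uncompressed Estimate

The following is [2, Theorem 2.1], where the bias constant is $12$. We include a short proof.

**Lemma 3.** *Under Assumption 2, every $\phi$ with $|\phi|\le1$ satisfies*
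$$
|\mathbb EI_N(\phi)-I(\phi)|\le4\rho/N,\qquad\mathbb E[(I_N(\phi)-I(\phi))^2]\le4\rho/N.
$$

*Proof.* Let $F=I_N(\phi)-I(\phi)$, and recall $\bar g$ and $H$ from the proof of Theorem 1(iii). Put
$$
X=FH=\frac1N\sum_n\bar g(x_n)\big(\phi(x_n)-I(\phi)\big).
$$
Then $\mathbb EX=0$, $\mathbb EX^2\le4\rho/N$, $\mathbb E(1-H)^2\le\rho/N$ and $|F|\le2$. The identity $F=X+X(1-H)+F(1-H)^2$ and Cauchy–Schwarz give the first bound.

For the second, write
$$
F=I_N(\phi)(1-H)+\Big(\frac1N\sum_n\bar g(x_n)\phi(x_n)-I(\phi)\Big).
$$
Each term has second moment at most $\rho/N$. ∎

## Appendix B: Proof of Theorem 2

The proof combines Bakhvalov's randomly signed bumps [12] with an inclusion-probability bound in the spirit of Godambe and Joshi [24]. The bumps are placed where the approximation is unlikely to have an atom. The first lemma finds such places by a greedy selection of the kind used by Plesník [25]. Below, $B$ denotes an open ball and $\bar B$ a closed one.

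**Lemma 4.** *Let $\Gamma$ be a Borel measure on $\mathbb R^p$ of total mass at most $n$. There is a set $Z$ with $1\le|Z|\le2n$ such that $\Gamma\big(B(x,d(x,Z)/2)\big)\le1/2$ for all $x$.*

*Proof.* If the total mass is at most $1/2$, any single point works. Otherwise let $h(x)$ be the least $t\ge0$ with $\Gamma(\bar B(x,t))\ge1/2$. Then $\Gamma(B(x,h(x)))\le1/2$, so it suffices to achieve $d(x,Z)\le2h(x)$ for all $x$.

Consider first finitely many points $x$, in order of increasing $h(x)$. Select $x$ if $\bar B(x,h(x))$ is disjoint from the balls already selected. At most $2n$ points are selected, because each ball has mass at least $1/2$. Each rejected $x$ is within $h(x)+h(z)\le2h(x)$ of a selected $z$.

Now work in the compact space $(\mathbb R^p\cup\{\infty\})^{2n}$. For each $x$, the tuples with a coordinate in $\bar B(x,2h(x))$ form a closed set. We have shown that these sets have the finite intersection property. Hence some tuple lies in all of them, and its finite coordinates form $Z$. ∎

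The second lemma is a standard Whitney-type construction.

**Lemma 5.** *Let $Z$ be finite and nonempty, and write $d(x)=d(x,Z)$. There are countably many points $v_j\notin Z$ and smooth functions $\psi_j$ with the following properties, where $\ell_j=d(v_j)$ and $B_j=B(v_j,\ell_j/2)$.*

*(a) Every point lies in at most $33^p$ of the balls $B_j$.*

*(b) Each $\psi_j$ is supported in $B(v_j,\ell_j/4)$ and satisfies $0\le\psi_j\le\ell_j^s$. Also $\sum_j\psi_j\ge(2d/3)^s$.*

*(c) Every finite sum $f=\sum_j\pm\psi_j$ satisfies $|f|_s\le C$.*

*Proof.* Take a maximal family of points $v_j\notin Z$ for which the balls $B(v_j,\ell_j/20)$ are disjoint. If $x\in B_j$, then $2d(x)/3<\ell_j<2d(x)$. So $B(v_j,\ell_j/20)$ has radius above $d(x)/30$ and lies in $B(x,1.1\,d(x))$. Comparing volumes gives (a).

By maximality, every $x\notin Z$ has some $j$ with $|x-v_j|<(d(x)+\ell_j)/20$. Since $d(x)\le\ell_j+|x-v_j|$, this implies $|x-v_j|<\ell_j/8$. Fix a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $B(0,1/8)$ and is supported in $B(0,1/4)$. Then $\psi_j(x)=\ell_j^s\,\psi((x-v_j)/\ell_j)$ satisfies (b).

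For (c), put $\alpha=s-k\in(0,1]$. The function $f$ vanishes near $Z$. Off $Z$, property (a) gives $\|\nabla^kf\|\le Cd^\alpha$ and $\|\nabla^{k+1}f\|\le Cd^{\alpha-1}$. If $0<|x-y|\le d(x)/2$, integrating the second bound along the segment gives
$$
\|\nabla^kf(x)-\nabla^kf(y)\|\le Cd(x)^{\alpha-1}|x-y|\le C|x-y|^\alpha.
$$
If $|x-y|>d(x)/2$, then $d(x)$ and $d(y)$ are at most $3|x-y|$, and the first bound gives the same conclusion. ∎

*Proof of Theorem 2.* Given $Z$, apply Lemma 5 and put $\beta_j=\mu(\psi_j)$. By (b),
$$
Q_{|Z|}(\mu)\le C\sum_j\beta_j. \tag{11}
$$

For (ii), let $Z$ be the support of $\nu$, or any single point if $\nu=0$. Every $\psi_j$ vanishes on $Z$. Testing with finite sums of the $\psi_j$ gives $\sum_j\beta_j\le C\zeta(\nu,\mu)$ by (c), and (11) finishes the proof.

For (i) and (iii), we may assume that $\sigma=\sigma(\nu,\mu)$ is finite. Let $\Gamma(A)$ be the expected number of atoms of $\nu$ in $A$, and take $Z$ from Lemma 4. With $\gamma_j=\Gamma(B_j)$,
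$$
\mathbb P(\nu(\psi_j)\ne0)\le\gamma_j\le\tfrac12,\qquad\sum_j\gamma_j\le33^pn. \tag{12}
$$
Let $e_j=\mathbb E[(\nu(\psi_j)-\beta_j)^2]$. Test with finite sums $\sum_j\pm\psi_j$ and average over independent uniform signs. The cross terms cancel, so (c) gives
$$
\sum_je_j\le C\sigma^2. \tag{13}
$$

Suppose $\nu$ is unbiased. By Cauchy–Schwarz and (12),
$$
\beta_j^2=(\mathbb E\nu(\psi_j))^2\le\gamma_j\,\mathbb E[\nu(\psi_j)^2]=\gamma_j(e_j+\beta_j^2).
$$
Hence $\beta_j^2\le2\gamma_je_j$, and
$$
\sum_j\beta_j\le\Big(2\sum_j\gamma_j\sum_je_j\Big)^{1/2}\le C\sqrt n\,\sigma.
$$
Together with (11) and $|Z|\le2n$, this proves (i).

For general $\nu$, (12) gives $e_j\ge\beta_j^2/2$, so $\sum_j\beta_j^2\le C\sigma^2$ by (13). Let $Z'$ be any set with $1\le|Z'|\le l$. At most $33^pl$ balls $B_j$ meet $Z'$, and by Cauchy–Schwarz their $\beta_j$ sum to at most $C\sqrt l\,\sigma$.

For every other $j$, we have $d(x,Z')\ge\ell_j/4$ on the support of $\psi_j$. By (a) and (b), those $\beta_j$ sum to at most $33^p4^s\mu(d(\cdot,Z')^s)$. Taking the infimum over $Z'$ and using (11) proves (iii). ∎

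*Remark.* Suppose $\mu$ is supported on $[0,1]^p$. Add one point of the cube to $Z$, which preserves the conclusion of Lemma 4 with $2n+1$ points, and omit the bumps with $\beta_j=0$. The remaining bumps have $\ell_j\le2\sqrt p$, so all test functions in the proof are bounded by $C$. Thus (i) and (iii) hold, with $Q_{2n+1}$ in place of $Q_{2n}$, when $\sigma$ is also restricted to $|\phi|\le1$.

## References

[1] A. Koppel, A. S. Bedi, B. M. Sadler and V. Elvira, "Nearly consistent finite particle estimates in streaming importance sampling," arXiv:1909.10279.

[2] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, "Importance sampling: intrinsic dimension and computational cost," *Statist. Sci.* 32, 2017.

[3] E. Cohen, N. Duffield, H. Kaplan, C. Lund and M. Thorup, "Stream sampling for variance-optimal estimation of subset sums," arXiv:0803.0473.

[4] M. Gerber, N. Chopin and N. Whiteley, "Negative association, ordering and convergence of resampling methods," *Ann. Statist.* 47, 2019.

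[5] Y. Li, W. Wang, K. Deng and J. S. Liu, "Stratification and optimal resampling for sequential Monte Carlo," arXiv:2004.01975.

[6] M. Li, C. Meng and J. S. Liu, "Free-support Wasserstein resampling in sequential Monte Carlo," arXiv:2610.17924.

[7] L. Martino and V. Elvira, "Compressed Monte Carlo with application in particle filtering," arXiv:2107.08459.

[8] R. Dwivedi and L. Mackey, "Kernel thinning," *J. Mach. Learn. Res.* 25, 2024.

[9] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," *COLT*, 2019.

[10] S. Hayakawa, H. Oberhauser and T. Lyons, "Positively weighted kernel quadrature via subsampling," *NeurIPS*, 2022.

[11] S. Neumayer, M. Schäfer and T. Ullrich, "Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699.

[12] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *J. Complexity* 31, 2015.

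[13] S. Haber, "Stochastic quadrature formulas," *Math. Comp.* 23, 1969.

[14] S. Dereich, T. Müller-Gronbach and K. Ritter, "Infinite-dimensional quadrature and quantization," arXiv:math/0601240.

[15] H. Lang, "Online facility location on semi-random streams," arXiv:1711.09384.

[16] V. Cohen-Addad, L. Wang, D. P. Woodruff and S. Zhou, "Fast, space-optimal streaming algorithms for clustering and subspace embeddings," arXiv:2504.16229.

[17] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: the cube method," *Biometrika* 91, 2004.

[18] A. Grafström and Y. Tillé, "Doubly balanced spatial sampling with spreading and restitution of auxiliary totals," *Environmetrics* 24, 2013.

[19] C. Litterer and T. Lyons, "High order recombination and an application to cubature on Wiener space," *Ann. Appl. Probab.* 22, 2012.

[20] P. Raghavan and M. Snir, "Memory versus randomization in on-line algorithms," *IBM J. Res. Develop.* 38, 1994.

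[21] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[22] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[23] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[24] V. P. Godambe and V. M. Joshi, "Admissibility and Bayes estimation in sampling finite populations I," *Ann. Math. Statist.* 36, 1965.

[25] J. Plesník, "A heuristic for the p-center problem in graphs," *Discrete Appl. Math.* 17, 1987.
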